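# A Short Proof of the Regret Bounds for Online Contextual Learning with Perishable Resources

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Customers arrive at random and are matched on arrival to resources that expire. The reward of a match is an unknown linear function of its features. We revisit the main theorem of Pan, Song, Zhao, and Truong (2020) on this problem.

**Academic / Practical Relevance:** That theorem bounds the regret of their Two-Phase algorithm from above, and the regret of every online algorithm from below. We give short, self-contained proofs of both bounds.

**Methodology:** The main tools are a telescoping Poisson sum, Markov's inequality, and a comparison of drifts.

**Results:** Over $K$ cycles at scale $\gamma$, the algorithm has regret $O((K\gamma)^{2/3})$, and every algorithm has worst-case regret $\Omega(K\sqrt\gamma)$. The upper bound needs a nondegeneracy condition that the original statement omits, and we show that it is false without one. For fixed $K$, we also raise the lower bound to order $\gamma^{2/3}$.

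**Managerial Implications:** A brief exploration phase attains the best worst-case rate in $\gamma$, provided it sees a spanning set of customer types and two different service days.

**Key words:** Analysis of algorithms, Online matching, Regret

## 1. Introduction

A platform that books appointments must learn which matches are valuable while its capacity is expiring. The Two-Phase (TP) algorithm of Pan et al. (2020) first assigns customers at random and fits the rewards by least squares. It then runs the Marginal Allocation Algorithm (MAA) of Wang, Truong, and Bank (2015) on the fitted rewards.

Our analysis of TP rests on three observations. First, with about $n$ samples the estimation error is of order $n^{-1/2}$, so a failure probability of that order is harmless. Markov's inequality is strong enough for this. Second, MAA earns at least as much as random routing, so its value functions never have to be estimated. Third, random routing loses only the overflow of a Poisson variable. One telescoping sum bounds this loss in both phases, and its equality case gives a lower bound.

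Two points in the original statement need care. Its upper bound cannot hold for arbitrary arrival rates and booking windows. We therefore add Assumption 1, and show in Appendix B that none of its parts can be dropped. Its lower bound is stated against the best informed policy but argued against a linear program. We prove it for both benchmarks.

## 2. Literature review

We discuss the three streams of work closest to ours.

### 2.1. Contextual Bandits

Agrawal and Devanur (2016) study linear rewards under capacity constraints with stationary contexts. Besbes and Zeevi (2012) separate exploration from exploitation under the same Poisson scaling, and we balance the two costs in the same standard way. Mourtada and Rosasco (2022) analyze random-design ridge regression without matrix concentration, by a different method from ours.

Our $\gamma^{2/3}$ lower bound combines two known ideas. One is the costly-information argument of Cesa-Bianchi, Lugosi, and Stoltz (2006). The other is the choice between spending and saving capacity in the lower bounds of Immorlica, Sankararaman, Schapire, and Slivkins (2019).

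### 2.2. Online Matching

The fluid benchmark and the square-root loss of static policies go back to Gallego and van Ryzin (1994). Lemma 5 below is in substance due to Wang, Truong, and Bank (2015), and we prove it by the usual verification argument of dynamic programming. Gallego, Li, Truong, and Wang (2015) also obtain asymptotic optimality by dominating a static policy. The sum in Lemma 2 is the Poisson form of de Moivre's mean-deviation identity (Diaconis and Zabell 1991).

### 2.3. Advance Scheduling

Zhalechian, Keyvanshokooh, Shi, and Van Oyen (2022) combine scheduling with learning under adversarial arrivals. The only earlier analysis of TP that we know is that of Pan et al. (2020), whose model, algorithm and regret decomposition we follow. Table 1 compares the two proofs. References to their statements use the numbering of their manuscript.

| Step | Pan et al. (2020) | This paper |
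|---|---|---|
| Estimation | Trace recursion, sample-size bound, separate rank analysis | Markov's inequality for the Gram matrix |
| Exploitation | Time discretization, a worst-case LP and its dual, a numerical check | One drift inequality and Lemma 2 |
| Lower bound against the LP | The same dual and a normal approximation | Equality case of Lemma 2 |
| Exploration length | Solution of a cubic | Substitution |

**Table 1.** The two proofs, step by step.

## 3. Problem formulation

### 3.1. Model

The horizon $[0,T]$ consists of $K$ cycles of length $L$. Resource $q=(j,k)$ has type $j\le J$ and expires at $s_q=s_{j1}+(k-1)L$, where $k\le K$ and $0<s_{j1}\le L$. Its capacity is the integer $c_q=\gamma\bar c_j$. We choose the unit of $\gamma$ so that every $\bar c_j\ge1$. The total capacity is $C=K\gamma\|\bar c\|_1$.

Customers of types $i\le I$ arrive by independent Poisson processes with known rates $\lambda_i(t)=\gamma\bar\lambda_i(t)$, where $\sum_i\bar\lambda_i(t)\le\Lambda$. The rates are *recurrent* if they have period $L$. At time $t$, resource $q$ is *in the window* if $t<s_q\le t+W$, where $W=K_WL$ for a positive integer $K_W$. It is *available* if it also has a unit left. Each customer is either rejected or given one unit of an available resource.

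A match yields an observed reward with independent $N(0,\sigma^2)$ noise and mean
$$r_{iq}(t)=x_i^\top Ay_j+a(s_q-t)=\beta^\top z_{iq}(t),\qquad z_{iq}(t)=(x_i\otimes y_j,\ s_q-t).$$
The parameter $\beta=(A,a)$ is unknown and has dimension $d=MN+1$. Within the window we normalize $|r|\le1$, and we let $b$ bound the Euclidean norm $|z|$. As in Pan et al., $x_1,\dots,x_M$ form a basis of $\mathbb R^M$ and $y_1,\dots,y_N$ form a basis of $\mathbb R^N$.

We use two textbook facts (Kingman 1993, Brémaud 1981).

* **(P1)** Independently marking a Poisson process gives a Poisson process. The sum of a bounded function $\phi$ over a Poisson process of finite intensity $\mu$ has mean $\int\phi\,d\mu$ and variance $\int\phi^2d\mu$.
* **(P2)** If $\phi_i(t)$ is bounded and predictable, its sum over all arrivals $(t,i)$ has mean $E\int\sum_i\lambda_i(t)\phi_i(t)\,dt$.

### 3.2. Regret

A *plan* is a family of rates $p_{iq}(t)\ge0$, zero outside the window, such that
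$$\sum_q p_{iq}(t)\le\lambda_i(t),\qquad \sum_i\int_0^Tp_{iq}(t)\,dt\le c_q .$$
Its *value* is $\langle p,r\rangle=\sum_{i,q}\int p_{iq}r_{iq}\,dt$, and its *mass* is $\langle p,1\rangle\le C$. Let $V^{OPT}$ be the largest value of a plan. It is attained, because plans form a closed, bounded, convex set in $L^2$.

Let $V^*$ be the best expected reward of a policy that knows $\beta$. An algorithm with expected reward $V^{Alg}$ has regret $Reg^{Alg}=V^*-V^{Alg}$.

**Lemma 1.** $V^*\le V^{OPT}$.

*Proof.* Given a policy, let $p_{iq}(t)$ be $\lambda_i(t)$ times the probability that it would assign a type-$i$ arrival at time $t$ to $q$. By (P2), $p$ is a plan whose value is the policy's expected reward. □

### 3.3. Routing by a plan

*Routing by $p$* sends a type-$i$ arrival at time $t$ to $q$ with probability $p_{iq}(t)/\lambda_i(t)$, and rejects her with the remaining probability. A routed customer is *turned away* if her resource is full. By (P1), the number routed to $q$ is Poisson with mean at most $c_q$.

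**Lemma 2.** *Let $D$ be Poisson with mean $\mu\le c$, where $c$ is a positive integer. Then $E(D-c)^+\le0.4\,\mu/\sqrt c$. If $\mu=c$, then $E(D-c)^+\ge\sqrt c/e$.*

*Proof.* Put $P_\ell=P(D=\ell)$. Since $(\ell-\mu)P_\ell=\mu(P_{\ell-1}-P_\ell)$,
$$E(D-c)^+\le\sum_{\ell>c}(\ell-\mu)P_\ell=\mu P_c\le\mu\,\frac{e^{-c}c^c}{c!},$$
with equality throughout when $\mu=c$. Now apply Stirling's bounds $\sqrt{2\pi c}\le c!\,e^c/c^c\le e\sqrt c$. □

Every $c_q$ is at least $\gamma$. Hence routing by a plan of mass $\mu$, starting from full capacity, satisfies
$$E[\text{number turned away}]\le\mu/\sqrt\gamma. \tag{1}$$

## 4. Overview of Algorithm and Main Results

### 4.1. Two-phase algorithm

TP routes customers at random until a time $T_0\le T$ and then estimates the rewards (Algorithm 1). It runs MAA for the rest of the horizon (Algorithm 2). We take
$$T_0=\theta\,(K^2/\gamma)^{1/3}$$
for any fixed $\theta>0$. This includes the choice in equation (63) of Pan et al.

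The regime of their theorem is $\gamma\to\infty$, in which $T_0$ is a vanishing fraction of a cycle. The rewards must therefore be learnable at the very start.

**Assumption 1.** *We have $K\ge2$ and $K_W\ge2$, and the rates $\bar\lambda_1,\dots,\bar\lambda_M$ are at least some $\lambda_0>0$ on an interval $[0,t_1]$ with $t_1>0$.*

### 4.2. Main results

**Theorem 1.**

**(a)** *Under Assumption 1, for $\gamma\ge K^2$,*
$$Reg^{TP}\le V^{OPT}-V^{TP}=O\big((K\gamma)^{2/3}\|\bar c\|_1\big).$$

**(b)** *For all $K$, $K_W$ and $\bar c$, there is an instance on which, at every scale $\gamma$, every online algorithm has*
$$V^{OPT}-V^{Alg}\ge\frac{K\sqrt\gamma}{2eK_W}\sum_j\sqrt{\bar c_j}.$$

**(c)** *For all $K$, $K_W$, $\bar c$ and $\sigma>0$, there are features and rates such that, whenever $\gamma\|\bar c\|_1\ge8\sigma^2$, every online algorithm has, for some $\beta$,*
$$Reg^{Alg}\ge\tfrac38\big(\sigma\gamma\|\bar c\|_1\big)^{2/3}-\tfrac K2 .$$
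*In particular, its worst-case regret exceeds $\|\bar c\|_1K\sqrt\gamma$ for all large $\gamma$.*

The constant in (a) depends only on the features, the times $s_{j1}$, the numbers $L,W,\sigma,\Lambda,\lambda_0,t_1,\theta$, and the exploration probability $\rho$ below.

Part (a) is the upper bound of Pan et al., as given in their equation (64). Part (b) is the lower bound argued in their Section 6.2, and it is $\Omega(\|\bar c\|_1K\sqrt\gamma)$ for fixed $\bar c$. Part (c) gives that lower bound for the regret as defined.

The instances in (b) and (c) have recurrent rates and mean rewards in $[0,1]$. They satisfy Assumption 1 when $K,K_W\ge2$, so the exponent of $\gamma$ in (a) is optimal.

## 5. Exploration Subroutine

### 5.1. Precise steps

Fix $\rho>0$. An *exploration plan* is a plan $p^0$, supported on $[0,T_0]$, such that
$$p^0_{iq}(t)\ge\rho\lambda_i(t)\quad\text{for }t\le T_0/2,\ i\le M,\text{ and all }q=(j,k)\text{ in the window with }j\le N. \tag{2}$$
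For example, one may route to each such resource with probability $\rho=1/(NK_W(1+\Lambda L))$. Appendix A checks that the optimized probabilities of Pan et al. also qualify.

> **Algorithm 1 (Exploration).** Route by $p^0$ until $T_0$. Let $\hat\beta$ be a least-squares fit to the observed rewards, and set $\tilde r_{iq}(t)=\hat\beta^\top z_{iq}(t)$.

Put $n=\gamma T_0$. The mass of any plan on $[0,T_0]$ is at most $\Lambda n$. Define
$$\bar G=\sum_{i,q}\int_0^{T_0}p^0_{iq}\,z_{iq}z_{iq}^\top\,dt.$$

**Lemma 3.** *Under Assumption 1, there is a constant $\kappa>0$ such that $\bar G\succeq\kappa n\,\mathrm{Id}$ whenever $T_0\le\theta$.*

*Proof.* Shrink $t_1$ so that $t_1<\min_js_{j1}$ and $t_1\le\theta/2$. For $t\le t_1$, the resources of cycles 1 and 2 are in the window. Consider the vectors $z_{ijk}(t)$ with $i\le M$, $j\le N$ and $k\le2$. They span $\mathbb R^d$, because $z_{ij2}-z_{ij1}=(0,L)$ and the $x_i\otimes y_j$ form a basis.

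By continuity, the sum of their matrices $zz^\top$ is at least $h\,\mathrm{Id}$ on $[0,t_1]$, for some $h>0$. Integrating over $t\le t_1T_0/\theta$ and using (2) gives $\kappa=\rho\lambda_0ht_1/\theta$. □

### 5.2. Estimation error

Let $\delta=\min\{1,\|\tilde r-r\|_\infty\}$, where the supremum is over all matches in the window.

**Lemma 4.** *If $\bar G\succeq\kappa n\,\mathrm{Id}$ for a constant $\kappa>0$, then $E\delta=O(n^{-1/2}+\gamma^{-1/2})$.*

*Proof.* Let $G'$ and $G$ be the sums of $zz^\top$ over the routed and the served customers, respectively. Each term has Frobenius norm at most $b^2$. Applying (P1) to each entry gives $E\|G'-\bar G\|_F^2\le b^4\Lambda n$. By (1), $E\|G'-G\|_F\le b^2\Lambda n/\sqrt\gamma$. Markov's inequality now gives
$$P\Big(\|G-\bar G\|_F>\frac{\kappa n}2\Big)\le\frac{2b^2}{\kappa}\Big(\sqrt{\frac\Lambda n}+\frac\Lambda{\sqrt\gamma}\Big).$$
On this event we use $\delta\le1$.

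Off this event, $G\succeq(\kappa n/2)\,\mathrm{Id}$. Routing ignores the observed rewards, so given the served features, $\hat\beta-\beta$ has mean zero and covariance $\sigma^2G^{-1}$. Since $\delta\le b|\hat\beta-\beta|$, the conditional mean of $\delta$ is at most $b\sigma\sqrt{\operatorname{tr}G^{-1}}\le b\sigma\sqrt{2d/(\kappa n)}$. □

## 6. Exploitation phase

Let $X_q(t)$ be the remaining capacity of resource $q$.

> **Algorithm 2 (Marginal Allocation).**
>
> 1. Choose a plan $\tilde p$ that maximizes $\langle p,\tilde r\rangle$.
> 2. For each $q$ and $1\le\ell\le c_q$, solve
> $$-\partial_tf_q(t,\ell)=\sum_i\tilde p_{iq}(t)\big(\tilde r_{iq}(t)-f_q(t,\ell)+f_q(t,\ell-1)\big)^+,$$
> with $f_q(T,\ell)=f_q(t,0)=0$.
> 3. For a type-$i$ arrival at $t>T_0$, the *margin* of an available resource $q$ is
> $$\Delta_{iq}(t)=\tilde r_{iq}(t)-f_q(t,X_q(t-))+f_q(t,X_q(t-)-1).$$
> Assign her to an available resource of largest margin if that margin is nonnegative. Otherwise reject her.

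The system in step 2 is Lipschitz in $f$, so it has a unique absolutely continuous solution. Ties may be broken by any measurable rule. In the analysis we set $\Delta_{iq}=0$ for unavailable $q$.

### 6.1. Upper bound on the regret of TP in exploitation phase

In this subsection we condition on the history up to $T_0$. This fixes $\tilde r$, $\tilde p$ and $X(T_0)$, and leaves the law of later arrivals unchanged.

**Lemma 5.** *On $(T_0,T]$, the expected $\tilde r$-reward of MAA is at least that of routing by $\tilde p$.*

*Proof.* For either policy, let $Y(t)$ be the $\tilde r$-reward collected in $(T_0,t]$ plus $\sum_qf_q(t,X_q(t))$. Then $Y(T)$ is the total reward, and $Y(T_0)$ is the same for both policies.

Between arrivals, $Y$ falls at rate $\sum_{i,q}\tilde p_{iq}\Delta_{iq}^+$. At an assignment it jumps by $\Delta_{iq}$. In every state,
$$\sum_{i,q}\tilde p_{iq}\Delta_{iq}\ \le\ \sum_{i,q}\tilde p_{iq}\Delta_{iq}^+\ \le\ \sum_i\lambda_i\max_q\Delta_{iq}^+ .$$
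The left side is the mean rate of gain from jumps under routing, and the right side is that rate under MAA. By (P2), $E_{\rm routing}Y(T)\le Y(T_0)\le E_{\rm MAA}Y(T)$. □

**Proposition 1.** *If exploration used $S$ units, the expected true reward of TP after $T_0$ is at least*
$$V^{OPT}-2C\delta-2\big(\Lambda n+S+C/\sqrt\gamma\big).$$

*Proof.* If $\delta=1$, the claim holds because $V^{OPT}\le C$ and the expected reward is at least $-C$. Otherwise $|\tilde r-r|\le\delta$ and $|\tilde r|\le2$. Comparing $\tilde p$ with an optimal plan for $r$ gives $\langle\tilde p,\tilde r\rangle\ge V^{OPT}-C\delta$.

Routing by $\tilde p$ after $T_0$ misses the mass of $\tilde p$ before $T_0$, which is at most $\Lambda n$. It turns away at most $S+C/\sqrt\gamma$ customers in expectation, by (1) and because each unit already used turns away at most one more customer. Each miss costs at most 2, so its expected $\tilde r$-reward is at least
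$$\langle\tilde p,\tilde r\rangle-2\big(\Lambda n+S+C/\sqrt\gamma\big).$$
By Lemma 5, the same holds for MAA. Replacing $\tilde r$ by $r$ on its at most $C$ matches costs at most $C\delta$. □

### 6.2. Lower bound for the regret of any online algorithm

*Proof of Theorem 1(b).* Take $I=M=N=J$, and let $x_j=y_j$ be the $j$-th unit vector. Let $A$ have diagonal entries $1$ and all other entries $1/2$. Set $a=-1/(2W)$, $s_{jk}=kL$ and $\bar\lambda_j=\bar c_j/L$.

The best resource for a type-$j$ customer arriving in cycle $k$ is $(j,k)$. Any other decision, including rejection, earns at least $1/(2K_W)$ less. Sending everyone to her best resource is a plan, so $V^{OPT}$ is at least the expected sum of the best rewards.

The number $D_q$ of customers whose best resource is $q$ is Poisson with mean $c_q$. Under any algorithm, at least $(D_q-c_q)^+$ of them do not receive it. By Lemma 2, the expected loss is at least $\sum_q\sqrt{c_q}/(2eK_W)$. □

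An informed policy suffers this loss too. A bound against $V^*$ therefore needs an instance in which learning is costly.

*Proof of Theorem 1(c).* Put $m=\gamma\|\bar c\|_1$ and let $0<\varepsilon\le1/2$. Take $s_{jk}=kL$, $y_j=1$, $a=0$, and
$$x_1=(1,0)^\top,\quad x_2=(0,\tfrac12)^\top,\quad x_3=(0,1)^\top,\qquad A_\pm=(\tfrac12,\ \tfrac12\pm\varepsilon)^\top .$$
Types 1 and 2 arrive only in the first half of each cycle, and type 3 only in the second half, each at rate $4m/L$. Type 2 earns half as much as type 3, but it is the only early source of information about the sign.

The largest mean reward is $v_+=\frac12+\varepsilon$ under $A_+$ and $v_-=\frac12$ under $A_-$. An informed policy can give each cycle's $m$ units to that cycle's customers of the best type. Their number $D$ is Poisson with mean $2m$, so $E(m-D)^+\le E(D-2m)^2/(4m)=\frac12$. Hence $V^*_\pm\ge Cv_\pm-K/2$.

Fix an algorithm. Let $U\le m$ be the number of first-cycle units it gives to type 1 by time $L/2$. Let $\nu$ be the expected number of type-2 customers it serves by then under $A_+$. No unit earns more than $v_\pm$, and some earn less:

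* Under $A_+$, each unit given to type 1 falls short of $v_+$ by $\varepsilon$, and each unit given to type 2 by at least $\frac14$.
* Under $A_-$, each of the other $m-U$ first-cycle units falls short of $v_-$ by at least $\varepsilon$.

Therefore
$$Reg_++Reg_-+K\ \ge\ \varepsilon m-\varepsilon\,(E_-U-E_+U)+\nu/4 .$$

Up to time $L/2$, the two models differ only in the rewards of served type-2 customers, whose means differ by $\varepsilon$. By the chain rule, the Kullback–Leibler divergence of the history under $A_+$ from that under $A_-$ is $\nu\varepsilon^2/(2\sigma^2)$. Pinsker's inequality, $TV\le\sqrt{KL/2}$, gives $E_-U-E_+U\le m\varepsilon\sqrt\nu/(2\sigma)$. Hence
$$Reg_++Reg_-+K\ \ge\ \varepsilon m-\frac{\varepsilon^2m\sqrt\nu}{2\sigma}+\frac\nu4 . \tag{3}$$
Completing the square, the right side is at least $\varepsilon m-\varepsilon^4m^2/(4\sigma^2)$. For $\varepsilon=(\sigma^2/m)^{1/3}\le\frac12$, this equals $\frac34(\sigma m)^{2/3}$. The larger of the two regrets is at least their average. □

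## 7. Optimal exploration for TP

*Proof of Theorem 1(a).* The expected reward during exploration is at least $-ES$, and $ES\le\Lambda n$. Since $\gamma\ge K^2$, we have $T_0\le\theta$, so Lemmas 3 and 4 apply. Adding the bound of Proposition 1 gives
$$V^{OPT}-V^{TP}\le5\Lambda n+2C\big(E\delta+\gamma^{-1/2}\big)=O\Big(n+\frac C{\sqrt n}+\frac C{\sqrt\gamma}\Big). \tag{4}$$
Here $n=\theta(K\gamma)^{2/3}\le\theta\gamma$ and $C=K\gamma\|\bar c\|_1$, so each term is $O((K\gamma)^{2/3}\|\bar c\|_1)$. Lemma 1 completes the proof. □

**Remark.** Assumption 1 is needed only because exploration is shorter than a cycle. Suppose instead that $T_0=K_0L\ge2L$, that the rates are recurrent, and that each type $i\le M$ has positive demand.

Each whole cycle in $[0,T_0/2]$ then adds at least $\rho\gamma H$ to $\bar G$. Here $H=\sum_{i\le M,\,j\le N}\int_0^L\bar\lambda_i\,zz^\top dt$, and $z$ is the feature vector for the next resource of type $j$. The matrix $H$ is positive definite: if $x_i^\top Ay_j+a(s_q-t)$ vanishes on a set of times of positive measure for each such pair, then $a=0$ and hence $A=0$.

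So (4) still holds. It gives regret $O\big(\|\bar c\|_1(K_0\gamma+K\sqrt{\gamma/K_0}+K\sqrt\gamma)\big)$ for all $K$ and $\gamma$, which is the order stated in Lemma 6 of Pan et al.

## Appendix A: The original exploration probabilities satisfy (2)

Pan et al. analyze their subroutine for recurrent rates. Put $K_0=T_0/L$ and $\bar D_i=\int_0^L\bar\lambda_i\,dt>0$ for $i\le M$. Let $u_{ij}$ be the total probability of routing type $i$ to resource type $j\le N$. Their program (10)–(13) then amounts to maximizing
$$\sum_j\log\Big(1-\sum_ig_{ij}^{\gamma K_0}\Big),\qquad g_{ij}=\Big(1-\frac{u_{ij}\bar D_i}{e\bar c_j}\Big)^{\bar c_j},$$
subject to $\sum_ju_{ij}\le1$ and $\sum_iu_{ij}\bar D_i\le\bar c_j$. These constraints make the routing rates a plan. The program leaves the division of $u_{ij}$ among the $K_W$ slots free, and we take the optimal solution that divides it equally.

A fixed feasible point with all $u_{ij}>0$ has $\max g_{ij}=g_0<1$. Let $g_*$ be the same maximum at the optimum. For large $\gamma K_0$, comparing the exponentials of the two objective values gives
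$$1-g_*^{\gamma K_0}\ge1-MNg_0^{\gamma K_0}.$$
Thus $g_*\le(MN)^{1/(\gamma K_0)}g_0$, which stays away from 1 as $\gamma K_0\to\infty$. Every optimal $u_{ij}$ therefore stays away from 0.

Their subroutine also shortens the window during a final stretch of length $O(1/\gamma)$. For large $\gamma$ this only removes mass after $T_0/2$, so (2) holds.

## Appendix B: The upper bound fails without Assumption 1

Both examples have recurrent rates. In both, $K$ is fixed and $\gamma\to\infty$.

**Early arrivals are needed.** In the proof of Theorem 1(c), move type 2 to the second half of each cycle and take $\varepsilon=\frac12$. Then $\nu=0$. By (3), every algorithm has regret at least $\gamma\|\bar c\|_1/4-K/2$ under one of the two signs.

**Two service days are needed.** Suppose $K_W=1$ or $K=1$. Take one customer type and one resource type, with $x_1=y_1=1$, $s_{1k}=kL$, $\bar\lambda_1=\bar c_1/L$ and $r\equiv1$. By (1), $V^*\ge C-C/\sqrt\gamma$.

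The $S$ delays seen during exploration lie in $[L-T_0,L]$, and $S\to\infty$ in probability. Their centered sum of squares $Q$ satisfies $EQ\le\Lambda\gamma T_0^3=\Lambda\theta^3K^2$. Given the delays, the fitted slope is $N(0,\sigma^2/Q)$ and the average observed reward is $N(1,\sigma^2/S)$. So for large $\gamma$, with probability at least a constant $\alpha>0$, the slope exceeds $8/L$ and the average reward is at most 2.

The fitted line passes through the sample means. Once $T_0\le L/4$, it is therefore negative on this event at all delays up to $L/2$. The value function of the current resource then vanishes during the second half of each cycle, and MAA rejects everyone who arrives there. Hence $V^{TP}\le C-\alpha C/2$, and the regret of TP is linear in $\gamma$.
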